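# Accuracy of Empirical Solutions to Chance-Constrained Models with Application to Power Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy computed from $n$ observations usually misses the prescribed reliability level. We ask how close it is to being optimal for the reliability that it actually has. We treat programs with a random right-hand side, a polytope of policies, and Lipschitzian costs. All estimates hold in probability, with the level and a linear price term drawn at random. Under a capacity condition, the empirical solution is within $O(n^{-2/3})$ in cost and $O(n^{-1/3})$ in distance of an exact solution for its own reliability. No smoothness or concavity of the distribution is needed, and both exponents are exact. The solution for the prescribed level can be harder to find. For smooth convex costs and distribution functions with a $\beta$-Hölder gradient, we obtain the rate $n^{-\min\{(1+\beta)/4,\,1/3\}}$. For a two-period power-dispatch model with independent demands, no estimator has a better rate.

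**Key Words.** Chance-constrained stochastic programming, empirical measures, sensitivity analysis, minimax rates, optimal power dispatch.

## 1. Introduction

When a random demand has to be covered with a given reliability at least cost, one arrives at the problem

$$\min\{f_c(x):=f(x)+c^Tx \;:\; x\in X_0,\ F_\mu(Ax)\ge p\}. \tag{1}$$

Here, $X_0\subset\mathbb R^m$ is a nonempty convex polytope, $f$ is Lipschitzian on $X_0$, $c$ is a price vector, $A\in L(\mathbb R^m,\mathbb R^s)$, and $F_\mu$ is the distribution function of a probability measure $\mu$ on $\mathbb R^s$. If $\mu$ is unknown, it is commonly replaced by the empirical measure $\mu_n$ of $n$ independent observations.

Römisch and Schultz (Ref. 1) showed that, under regularity and quadratic growth conditions, optimal values are Lipschitz stable and solutions are Hölder stable with exponent $1/2$ in the Kolmogorov distance. For $\mu_n$, this gives errors of order $n^{-1/2}$ and $n^{-1/4}$, respectively.

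An empirical solution $\hat x$ has a true reliability $\hat p:=F_\mu(A\hat x)$, which in general differs from $p$. This suggests the following question: *how far is $\hat x$ from solving (1) at the level $\hat p$?* The answer separates the money that is wasted from the money that buys a different reliability.

We show that the waste is $O(n^{-2/3})$ and that the distance is $O(n^{-1/3})$ (Theorem 2.1). If all components of $Ax$ can be maximized by one policy, this holds uniformly over all distributions, including discrete and singular ones. Anything beyond $n^{-1/3}$ is therefore caused by the dependence of the exact solution on the level. For smooth convex costs, we determine this dependence as well. The resulting rate moves from $n^{-1/4}$ to $n^{-1/3}$ as the Hölder exponent of $\nabla F_\mu$ increases from $0$ to $1/3$, and then stays constant up to the exponent $1$ (Theorem 2.2). A dispatch model shows that no estimator can do better (Theorem 3.1).

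These results are averages over $(p,c)$, and nothing is asserted for an individual pair. Some pairs must be excluded: if $f_c\equiv0$, every feasible point is optimal.

The theory of Ref. 1 was developed further by Henrion and Römisch, using metric regularity (Ref. 2) and $r$-concavity (Ref. 3). Recent work treats relaxed formulations (Ref. 4) and rates derived from uniform deviation bounds (Ref. 5). The cube-root rate is familiar from Kim and Pollard (Ref. 6), and related estimates for minimum volume sets are due to Polonik (Ref. 7). Their idea of localizing the empirical process is used below. In those works, however, the necessary local behavior of the distribution is assumed, whereas we derive it from the optimization problem. Parameters in general position were used for smooth programs in Ref. 8 and for semialgebraic programs in Ref. 9. Neither structure is available here.

Section 2 contains the upper bounds. Section 3 deals with power dispatch and contains the lower bounds.

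We now fix the notation. For a probability measure $\nu$ and $q\in\mathbb R$, let

$$C_q(\nu):=\{x\in X_0:F_\nu(Ax)\ge q\}.$$

This set is compact. The minimum of $f_c$ on it is $\varphi(\nu,q,c)$, with $\min\emptyset=+\infty$, and the set of minimizers is $\psi(\nu,q,c)$. The arguments $\mu$ and $c$ are often omitted. We put

$$P(x):=F_\mu(Ax),\qquad \bar p:=\max_{X_0}P,\qquad Q(y):=\{z\in\mathbb R^s:z\le y\}.$$

Further, $d_K(\mu,\nu):=\sup|F_\mu-F_\nu|$ and $d_n:=d_K(\mu,\mu_n)$. By the multivariate Dvoretzky–Kiefer–Wolfowitz inequality (Ref. 10),

$$E\,d_n^2\le L_s/n, \tag{2}$$

where $L_s$ depends only on $s$.

Under the probability $\Pr$, the level $p$ is uniform on $(0,1)$, the price $c$ is uniform on a fixed ball $B\subset\mathbb R^m$, and $p$, $c$, and the sample are independent. All events below are built from projections of Borel sets, so they are measurable after completion. The probability that exactly one of $\psi(\mu,p,c)$ and $\psi(\mu_n,p,c)$ is empty is at most $E\,d_n$. We write $|\cdot|$ for the Lebesgue measure of a set of levels, and $L$ for positive constants that may change from line to line.

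## 2. Sensitivity Analysis

We begin with two auxiliary facts. Let $C\subseteq X_0$ be nonempty and compact, and let $G\ge1$. We call $c$ *$G$-regular for $C$* if there is $x_0\in C$ such that

$$\|x-x_0\|^2\le G\,(f_c(x)-f_c(x_0)),\qquad\text{for all }x\in C.$$

The first lemma is a quantitative relative of Alexandrov's theorem. Its proof uses classical devices of Minty and Jensen (Refs. 11 and 12).

**Lemma 2.1.** The proportion of $c\in B$ that are not $G$-regular for $C$ is at most $L/G$, where $L$ depends only on $X_0$ and $B$.

**Proof.** For $b\in\mathbb R^m$, let $x(b)$ minimize $f_b(x)-\|x\|^2/G$ on $C$, and put $c(b):=b-2x(b)/G$. Expanding the square shows that $c(b)$ is $G$-regular, with $x_0=x(b)$. Optimality gives $(x(b)-x(b'))^T(b-b')\le0$. Hence,

$$\|c(b)-c(b')\|\ge\|b-b'\|,$$

and $c(\cdot)$ does not decrease outer Lebesgue measure. It maps into $B$ the concentric ball whose radius is smaller by $2\max_{X_0}\|x\|/G$. Comparing volumes proves the assertion. □

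**Lemma 2.2.** For every Borel set $U\subseteq\mathbb R^s$,

$$E\sup_y|(\mu_n-\mu)(U\cap Q(y))|^2\le 2(L_s+1)\mu(U)/n.$$

**Proof.** We may assume $\mu(U)>0$. Put $\nu:=\mu(\cdot\mid U)$, and let $\nu_N$ be the empirical measure of the $N$ observations in $U$. Then,

$$(\mu_n-\mu)(U\cap Q(y))=(N/n)(\nu_N-\nu)(Q(y))+(N/n-\mu(U))\,\nu(Q(y)).$$

Apply (2) conditionally on $N$ to the first term, and use the binomial variance for the second. □

For $t>0$, we introduce the set of nearly optimal points

$$S(q,t):=\{x\in C_{q-t}:f_c(x)\le\varphi(q+t)\}.$$

If $d_K(\mu,\nu)+|q'-q|\le t$, then $C_{q+t}\subseteq C_{q'}(\nu)\subseteq C_{q-t}$, and therefore

$$\psi(\nu,q',c)\subseteq S(q,t). \tag{3}$$

For $q\le\bar p-t$, put

$$e(q,t):=\varphi(q+t)-\varphi(q-t),\qquad \sigma(q,t):=\max\{\operatorname{diam}S(q,t),\,e(q,t)^{1/2}\}.$$

Both quantities are nondecreasing in $t$. We have

$$\sigma(q,t)^2\le4G\,e(q,t),\qquad\text{if $c$ is $G$-regular for }C_{q-t}. \tag{4}$$

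Since $\varphi$ is nondecreasing and bounded on $(-\infty,\bar p]$,

$$\int_{[0,\bar p-t]}e(q,t)\,dq\le Lt. \tag{5}$$

Lemma 2.1 with $G=M\ge1$ and Markov's inequality now give

$$\Pr\{p\le\bar p-t,\ \sigma(p,t)>M\sqrt t\}\le L/M. \tag{6}$$

In particular, for almost all $(p,c)$ with $p<\bar p$, the sets $S(p,t)$ shrink to one point as $t\downarrow0$. These observations remain valid when $P$ is any upper semicontinuous function with values in $[0,1]$.

Define $\bar y\in\mathbb R^s$ by $\bar y_i:=\max_{x\in X_0}[Ax]_i$. Our main result is the following.

**Theorem 2.1.** Assume one of the following conditions:

(i) there is $\bar x\in X_0$ with $F_\mu(A\bar x)=F_\mu(\bar y)$ (capacity condition);

(ii) $F_\mu$ is Lipschitzian with modulus $H$.

Then, for all $n\ge1$ and $M\ge1$, the following holds with probability at least $1-LM^{-1/3}$. Every $\hat x\in\psi(\mu_n,p,c)$ satisfies, with $\hat p:=F_\mu(A\hat x)$,

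$$f_c(\hat x)-\varphi(\mu,\hat p,c)\le M^2n^{-2/3},\qquad \max_{x\in\psi(\mu,\hat p,c)}\|\hat x-x\|\le Mn^{-1/3}. \tag{7}$$

The constant $L$ depends only on $X_0,A,f,B$ and, in case (ii), on $H$.

Condition (i) holds for every $\mu$ if $\bar y\in AX_0$. For arbitrary $X_0$ and $A$, it holds whenever the level $1$ is feasible.

**Proof.** Put $\rho:=Mn^{-1/3}$. The assertion is trivial if $M$ is below a fixed constant or if $\rho$ exceeds a suitable constant. We therefore assume that $M$ is large and that $n^{-1/3}\le L/M$. Define

$$t_k:=2^kn^{-2/3},\qquad G_k:=(2^kM)^{1/3},\qquad v_k:=nt_k^2/G_k,$$

for those $k\ge0$ with $t_k\le n^{-1/3}$. Let $\bar t$ be the largest $t_k$, and put $\Lambda:=[0,\bar p-\bar t]$. We have

$$v_k\ge4t_k,\qquad t_kG_k/(v_k\rho)=1/G_k. \tag{8}$$

The first relation follows from $v_k/t_k\ge(n/M)^{1/3}\ge M^{2/3}/L$.

*Step 1. Nearly optimal policies cover nearly the same demands.* Fix $k$ and drop it from the notation. For $q\in\Lambda$, let $y^+$ and $y^-$ be the componentwise maximum and minimum of $Ax$ over $S(q,t)$. Put

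$$U(q):=Q(y^+)\setminus Q(y^-).$$

For fixed $c$, let $Y$ be the set of $q\in\Lambda$ such that $c$ is $G$-regular for $C_{q-t}$, $\sigma(q,t)>\rho$, and $\mu(U(q))>sv$. We claim that

$$|Y|\le LtG/(v\rho)=L/G. \tag{9}$$

In case (ii), we have $\mu(U(q))\le L\sigma(q,t)$. On $Y$, this gives $\sigma(q,t)^2\ge\rho v/L$, so (9) follows from (4) and (5).

Consider case (i). Choose $x^i\in S(q,t)$ with $[Ax^i]_i=y_i^-$. The $s$ sets $Q(y^+)\setminus Q(Ax^i)$ cover $U(q)$. Hence,

$$\mu(U(q))\le s\,[F_\mu(y^+)-(q-t)]. \tag{10}$$

Let $b$ be the componentwise minimum of $y^+$ and $A\bar x$. Since $y^+\le\bar y$ and $\mu(Q(\bar y)\setminus Q(A\bar x))=0$, we have $F_\mu(b)=F_\mu(y^+)$.

The system $x\in X_0$, $Ax\ge b$ is solved by $\bar x$. A point $x^-\in\psi(q-t)\subseteq S(q,t)$ violates it by at most $L\sigma(q,t)$. By Hoffman's theorem (Ref. 13), the distance to the solution set of a solvable system of linear inequalities is at most a constant times the violation, and the constant does not depend on the right-hand side. Thus, the system has a solution within $L\sigma(q,t)$ of $x^-$. It follows that

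$$\varphi(F_\mu(y^+))\le\varphi(q-t)+L\sigma(q,t). \tag{11}$$

For $\eta>0$, let $Y_\eta$ consist of the numbers $a=q-t$ with $q\in Y$ and $\eta<\sigma(q,t)\le2\eta$. By (4), (10), and (11), each $a\in Y_\eta$ satisfies $a+v\le\bar p$ and

$$\varphi(a+2t)-\varphi(a)\ge\eta^2/(4G),\qquad \varphi(a+v)-\varphi(a)\le L\eta.$$

For $a_0\in Y_\eta$, monotonicity and $v\ge4t$ give

$$\int_{a_0}^{a_0+v/2}[\varphi(a+2t)-\varphi(a)]\,da\le2t\,[\varphi(a_0+v)-\varphi(a_0)]\le Lt\eta.$$

Let $J$ be an interval of length $v/2$ that meets $Y_\eta$. Letting $a_0$ tend to $\inf(Y_\eta\cap J)$, we find $|Y_\eta\cap J|\le LtG/\eta$. If $Y_\eta\ne\emptyset$, then $v\le2$, and at most $6/v$ such intervals cover $Y_\eta\subseteq[-1,1]$. Therefore, $|Y_\eta|\le LtG/(v\eta)$. Summing over $\eta=\rho,2\rho,4\rho,\dots$ proves (9).

*Step 2. Good levels.* Put $Z(x):=F_{\mu_n}(Ax)-P(x)$. Given $c$ and the sample, call $q\in\Lambda$ *good* if $\sigma(q,t_0)\le\rho$ and if, for every $k$,

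$$\sigma(q,t_k)\le\rho\qquad\text{or}\qquad\operatorname{osc}_{S(q,t_k)}Z\le t_k/16. \tag{12}$$

Here, osc denotes the supremum minus the infimum. Let $\Lambda'$ be the set of the remaining levels in $\Lambda$.

For $x\in S(q,t_k)$, the set $Q(Ax)$ is the disjoint union of $Q(y^-)$ and $U(q)\cap Q(Ax)$. The set $U(q)$ does not depend on the sample. If $\mu(U(q))\le sv_k$, Lemma 2.2 shows that the second alternative in (12) fails with probability at most $Lv_k/(nt_k^2)=L/G_k$. Combining this with (6), (9), and Lemma 2.1, and averaging over $c$ and the sample, we get

$$E|\Lambda'|\le L/M+L\sum_kG_k^{-1}\le LM^{-1/3}. \tag{13}$$

By (2), the event $d_n>\bar t/32$ has probability at most $Ln^{-1/3}\le L/M$. From now on, fix $c$ and a sample outside this event.

For good $q$, let $\tau(q)$ be the largest $t_k$ with $\sigma(q,t_k)\le\rho$. Then,

$$\operatorname{osc}_{S(q,t)}Z\le t/8,\qquad\text{for all }t\ge\tau(q). \tag{14}$$

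For $t<\bar t$, this follows from (12) at the smallest $t_k>t$. For $t\ge\bar t$, it follows from the bound on $d_n$.

*Step 3. Each good level controls an interval of empirical levels.* For good $q$, choose $x_q\in\psi(q)$ and put $\lambda(q):=q+Z(x_q)$. We say that $p$ is *covered* if $|p-\lambda(q)|\le\tau(q)/2$ for some good $q$. We show that (7) holds for such $p$.

Write $\tau=\tau(q)$, and let $\hat x\in\psi(\mu_n,p,c)$. By (14), a point $x^+\in\psi(q+\tau)$ satisfies

$$F_{\mu_n}(Ax^+)\ge\lambda(q)+7\tau/8>p.$$

Hence, $f_c(\hat x)\le\varphi(q+\tau)$. If $t:=q-\hat p$ were larger than $\tau$, then $\hat x\in S(q,t)$, and (14) would give

$$F_{\mu_n}(A\hat x)\le\lambda(q)-7t/8<p,$$

which is impossible. Thus, $\hat x\in S(q,\tau)$. It follows that $\varphi(\hat p)\ge\varphi(q-\tau)$ and $\psi(\hat p)\subseteq S(q,\tau)$. Since $\sigma(q,\tau)\le\rho$, this proves (7).

*Step 4. Most levels are covered.* Let $q<q'$ be good, and put $g:=q'-q$. By (14),

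$$\lambda(q')-\lambda(q)\le g+\max\{g,\tau(q)\}/8.$$

If $g\le\tau(q)/4$, every $p$ with $\lambda(q)\le p\le\lambda(q')$ is covered. Otherwise, these $p$ form a set of measure at most $3g/2$.

Divide $\Lambda$ into equal cells of length $h\le t_0/8$, and select a good level from each cell that contains one. This gives levels $q_1<\dots<q_j$. The skipped cells have total length at most $|\Lambda'|$. Consecutive selected levels in adjacent cells have $g\le t_0/4$, so the first case applies. If $i\ge1$ cells are skipped between them, then $g\le3ih$.

Every $p$ with $\lambda(q_1)<p<\lambda(q_j)$ satisfies $\lambda(q_l)\le p\le\lambda(q_{l+1})$ for some $l$. Moreover, $|\lambda(q)-q|\le d_n$, and the empirical problem is infeasible for $p>\bar p+d_n$. Hence, the empirically feasible levels in $(0,1)$ that are not covered have measure at most $5|\Lambda'|+3\bar t$. The same bound holds if there is no good level. The theorem follows from (13). □

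**Remark 2.1.** Without (i) and (ii), there is no such uniform estimate. Take

$$X_0=[0,1]^2,\qquad f=0,\qquad Ax=(x_1,-x_1,x_2),\qquad B\subset[1,2]^2.$$

Let $\mu$ be the law of $(\zeta,-\zeta,\zeta')$, where $\zeta$ and $\zeta'$ are independent and uniform on $\{0,n^{-1/2}\}$ and $[0,1]$, respectively. Then $P(x)=x_2/2$ if $x_1\in\{0,n^{-1/2}\}$, and $P(x)=0$ otherwise.

For $p\in(1/8,1/4)$, let $z_0$ and $z_1$ be the least empirically feasible values of $x_2$ for $x_1=0$ and $x_1=n^{-1/2}$. By the central limit theorem for sample quantiles, $\sqrt n(z_0-z_1)$ has a nondegenerate normal limit. It therefore exceeds $2$ with a probability that has a positive limit. In that event, $\hat x_1=n^{-1/2}$. Replacing $\hat x_1$ by $0$ then saves at least $n^{-1/2}$ and preserves the reliability.

We turn to the distance from the solution at the prescribed level. For $0<\beta\le1$, let $\mathcal P_\beta(H)$ consist of the measures with differentiable $F_\mu$ such that

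$$\|\nabla F_\mu(y)\|\le H,\qquad\|\nabla F_\mu(y)-\nabla F_\mu(y')\|\le H\|y-y'\|^\beta,\qquad\text{for all }y,y'.$$

A measure with a compactly supported $\beta$-Hölder density on $\mathbb R^s$ belongs to such a class. We let $\mathcal P_0(H)$ be the class of all probability measures. With $\operatorname{diam}\emptyset=0$, put

$$\Delta_\epsilon(\mu,p,c):=\operatorname{diam}\bigcup_{|q-p|\le\epsilon}\psi(\mu,q,c).$$

**Proposition 2.1.** Let $f$ be convex with a Lipschitzian gradient, and let $0<\beta\le1$. Then,

$$\lim_{M\to\infty}\limsup_{\epsilon\downarrow0}\sup_{\mu\in\mathcal P_\beta(H)}\Pr\{\Delta_\epsilon(\mu,p,c)>M\epsilon^{(1+\beta)/2}\}=0.$$

**Proof.** Otherwise, there are $\eta>0$, $\epsilon_k\downarrow0$, and $\mu^k\in\mathcal P_\beta(H)$ such that the inequality

$$\Delta_{\epsilon_k}(\mu^k,p,c)>k\epsilon_k^{(1+\beta)/2} \tag{15}$$

has probability at least $\eta$. By the Arzelà–Ascoli theorem, we may assume that $P_k:=F_{\mu^k}(A\,\cdot)$ converges in $C^1$ on a neighborhood of $X_0$ to a function $P_*$. Let $\varphi_k$ and $\varphi_*$ be the corresponding optimal values.

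Fix $G$ so large that the bound in Lemma 2.1 is below $\eta/2$. Let $Y_k(c)$ be the set of positive levels $p\le\max_{X_0}P_k$ for which (15) holds and $c$ is $G$-regular for $C_p(\mu^k)$. We show that $|Y_k(c)|\to0$ for almost all $c$. Dominated convergence then gives a contradiction.

For almost all $c$, Lemma 2.1 shows that $f_c$ has a unique minimizer on each face of $X_0$. For almost all such $c$, almost every $p_*\in(0,\max_{X_0}P_*)$ has the following properties:

(a) the sets $S(p_*,t)$ of the limit problem shrink to a point $x_*$;

(b) $\varphi_*$ has a finite derivative at $p_*$;

(c) $p_*$ is not the value of $P_*$ at any of the face minimizers.

By a countable covering argument, it suffices to find an open interval $I\ni p_*$ with $|Y_k(c)\cap I|\to0$. By (a) and the argument for (3), the solutions for $P_k$ at level $q$ tend to $x_*$ as $k\to\infty$ and $q\to p_*$.

If $P_*(x_*)>p_*$, convexity shows that $x_*$ is the unique minimizer of $f_c$ on $X_0$. The left-hand side of (15) then vanishes near $p_*$ for large $k$.

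Now, let $P_*(x_*)=p_*$. Consider the face of $X_0$ whose relative interior contains $x_*$, and let $d$ be the projection of $\nabla f_c(x_*)$ onto its direction space. By (c) and convexity, $d\ne0$. Near $x_*$, small moves along $\pm d$ preserve membership in $X_0$.

We claim that $\nabla P_*(x_*)^Td>0$. Suppose not. Let $x_t$ solve the limit problem at level $p_*+t$, and fix $\theta>\varphi_*'(p_*)/\|d\|^2$. As $t\downarrow0$,

$$P_*(x_t-\theta td)\ge p_*+t-o(t),$$

$$f_c(x_t-\theta td)=\varphi_*(p_*+t)-\theta t\|d\|^2+o(t)<\varphi_*(p_*).$$

This is impossible, which proves the claim.

Thus, for large $k$, the derivatives of $P_k$ and $f_c$ along $d$ lie between positive constants on a fixed ball about $x_*$. There is consequently an open interval $I_0\ni p_*$ with the following property for large $k$. If $x$ solves the $k$th problem at a level $q\in I_0$, then $P_k(x)=q$. Moreover, for each $q'\in I_0$, the ball contains a unique point $T(x,q')\in x+\mathbb Rd$ at which $P_k=q'$. This point belongs to $X_0$ and is Lipschitzian in $q'$.

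Put $g_x(q'):=f_c(T(x,q'))$. Its derivative is the quotient of the two directional derivatives. It is therefore bounded and $\beta$-Hölder, uniformly in $x$ and $k$. Also,

$$g_x\ge\varphi_k\ \text{ on }I_0,\qquad g_x(q)=\varphi_k(q). \tag{16}$$

In particular, the functions $\varphi_k$ are uniformly Lipschitzian on $I_0$.

Take $I\ni p_*$ with closure in $I_0$. Write $\epsilon=\epsilon_k$ and

$$D(p):=2\varphi_k(p)-\varphi_k(p+2\epsilon)-\varphi_k(p-2\epsilon).$$

By (16), $D\ge-L\epsilon^{1+\beta}$ on $I$. In the integral of $D$ over $I$, only boundary terms remain, and the Lipschitz property bounds them by $L\epsilon^2$. Markov's inequality therefore gives $D(p)\le k\epsilon^{1+\beta}$ outside a subset of $I$ of measure at most $L/k$.

Fix $p\in I$ outside this subset such that $c$ is $G$-regular for $C_p(\mu^k)$. Let $x_0$ be the solution at level $p$, and let $\ell$ be the affine function tangent to $g_{x_0}$ at $p$. On $[p-2\epsilon,p+2\epsilon]$, we have $\varphi_k-\ell\le L\epsilon^{1+\beta}$. The values of $\varphi_k-\ell$ at the two endpoints add up to $-D(p)$. Hence, each of them is at least $-(k+L)\epsilon^{1+\beta}$.

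Let $x$ be a solution at a level $q\in[p,p+\epsilon]$; the other side is symmetric. On $[p,p+2\epsilon]$, the function $u:=g_x-\ell$ differs from an affine function by at most $L\epsilon^{1+\beta}$. By (16),

$$u(q)\le L\epsilon^{1+\beta},\qquad u(p+2\epsilon)\ge-(k+L)\epsilon^{1+\beta}.$$

Extrapolating to $p$ gives

$$f_c(T(x,p))-\varphi_k(p)=u(p)\le(k+L)\epsilon^{1+\beta}.$$

By $G$-regularity and $\|x-T(x,p)\|\le L\epsilon$, we obtain $\|x-x_0\|\le L\sqrt k\,\epsilon^{(1+\beta)/2}$. For large $k$, this excludes (15). Thus, $|Y_k(c)\cap I|\le L/k$. □

**Theorem 2.2.** Let $f$ be convex with a Lipschitzian gradient, let $0\le\beta\le1$, and put

$$r_n:=n^{-\min\{(1+\beta)/4,\;1/3\}}.$$

Let $D_n$ be the largest distance between a point of $\psi(\mu_n,p,c)$ and a point of $\psi(\mu,p,c)$, with $D_n:=0$ if either set is empty. Then,

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mu\in\mathcal P_\beta(H)}\Pr\{D_n>Mr_n\}=0.$$

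**Proof.** Put $\epsilon:=Mn^{-1/2}$. By (2), $d_n\le\epsilon$ with probability at least $1-L/M^2$. For $\beta=0$, the assertion follows from (3) and (6).

Let $\beta>0$, so that condition (ii) of Theorem 2.1 holds. We always have $\hat p\ge p-d_n$ and $f_c(\hat x)\le\varphi(p+d_n)$. Hence, either $|\hat p-p|\le d_n$ or $\hat x\in\psi(p+d_n)$. In both cases, (7) and $d_n\le\epsilon$ imply

$$D_n\le Mn^{-1/3}+\Delta_\epsilon(\mu,p,c).$$

Proposition 2.1 completes the proof. □

## 3. Application to Power Dispatch

In the dispatch model of Ref. 1, the vector $x$ describes the operation of thermal plants, pumped storage plants, and an energy contract. The vector $Ax$ lists the supply in the individual periods, $X_0$ is a polytope, and $f$ is convex quadratic. Section 2 applies provided that the random price term acts on all variables, including those for storage. The ball $B$ may be arbitrarily small, at the expense of the constants.

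For a purely thermal system with output bounds only, running all plants at full capacity gives condition (i) for every demand distribution. For the complete model, (i) holds if some admissible policy meets the demand almost surely. Condition (ii) holds if the demand in each period has a bounded density. In each of these situations, the empirical policy wastes only $O(n^{-2/3})$ in the sense of Theorem 2.1.

We now show that the rates of Section 2 are exact already for one thermal plant and two periods:

$$X_0=[0,1]^2,\qquad A=I,\qquad f(x)=\|x\|^2/2. \tag{17}$$

For $\beta\le1/3$, we let the two demand densities oscillate slightly, with nearly equal frequencies. The beat between them turns a statistically undetectable change of level into a much larger displacement of the solution.

**Theorem 3.1.** Consider (17), and let $p_0\in(0,1)$ and $0\le\beta\le1$. There exist $H>0$ and a neighborhood $\Theta$ of $(p_0,(1,1))$ with the following property. Let $(p,c)$ be uniform on $\Theta$, let $T_n$ be any Borel estimators based on $(p,c)$ and $n$ observations, and let $0<\delta_n\to0$. Put

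$$\mathcal R_n(\mu):=\Pr\{\operatorname{dist}(T_n,\psi(\mu,p,c))>\delta_nr_n\}.$$

Then:

(a) $\liminf_n\sup_{\mu\in\mathcal P_\beta(H)}\mathcal R_n(\mu)\ge1/2$;

(b) there is a fixed $\mu\in\mathcal P_\beta(H)$ with $\mathcal R_n(\mu)>1/3$ for infinitely many $n$.

In both assertions, it suffices to use measures with independent components and a continuous density that is positive on $X_0$.

**Proof.** Put $\gamma:=-(\log p_0)/3$. Choose a smooth distribution function $F_0$ with $F_0(t)=e^{\gamma(t-2)}$ for $t\le1$ and $F_0(t)=1$ for $t\ge2$. Take the closure of $C_c^\infty(0,1)^2$ in the $C^{1,\beta}$ norm, meaning the $C^1$ norm if $\beta=0$. Let $W$ be a small open ball about $0$ in this Banach space. For $w\in W$, define

$$a_i(t):=t+w_i(t),\qquad F_{\mu_w}(y):=F_0(a_1(y_1))F_0(a_2(y_2)).$$

These measures are of the stated kind and belong to one class $\mathcal P_\beta(H)$. The chance constraint reads

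$$a_1(x_1)+a_2(x_2)\ge\ell:=4+\gamma^{-1}\log p.$$

For $w=0$, $p=p_0$, and $c=(1,1)$, we have $\ell=1$, and the unique solution is $(1/2,1/2)$. Take $W$ and $\Theta$ so small that $|w_i|,|w_i'|\le0.05$ and all solutions lie in $[0.45,0.55]^2$. The constraint is active at each of them, since the cost increases in both variables.

We shall prove the following claim.

*For each $w\in W\cap C_c^\infty(0,1)^2$, there are $w^n\to w$ in $W$ with $\liminf_n\mathcal R_n(\mu_{w^n})\ge1/2$.*

The claim gives (a). To deduce (b), note that $w\mapsto\mathcal R_n(\mu_w)$ is lower semicontinuous. Indeed, convergence in $W$ implies pointwise convergence of the densities. By (3) and (6), it also implies convergence of the solutions for almost all $(p,c)$, so Fatou's lemma applies. Hence, the sets

$$\bigcup_{n\ge N}\{w\in W:\mathcal R_n(\mu_w)>1/3\},\qquad N\in\mathbb N,$$

are open. They are dense by the claim, and Baire's theorem gives (b).

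To prove the claim, we use the testing methods of Le Cam and Assouad (Ref. 14, Chapter 2). Fix a smooth $w$, and put $\rho:=\max\{\delta_n^{1/3},1/\log n\}$. For small $v\in C_c^\infty(0,1)^2$, replace $w_i$ by $w_i+v_i\circ a_i$. This perturbation tends to zero in $C^{1,\beta}$ when $v$ does. In the coordinates $u_i=a_i(x_i)$, the perturbed problem is

$$\min\{g_1(u_1)+g_2(u_2):u\in[0,1]^2,\ u_1+u_2+v_1(u_1)+v_2(u_2)\ge\ell\}, \tag{18}$$

where $g_i:=(a_i^{-1})^2/2+c_ia_i^{-1}$. Uniformly on $\Theta$, we have $1/L\le g_i'\le L$ and $|g_i''|\le L$. All solutions of (18) lie in $[0.4,0.6]^2$.

In these coordinates, the $i$th demand has the distribution function $F_0(t+v_i(t))$. Its density is bounded below on $[0,1]$ and does not depend on $v$ elsewhere. Thus, the squared Hellinger distance between the measures for $v$ and $\tilde v$ is at most

$$L\int_0^1\big(\|v-\tilde v\|^2+\|v'-\tilde v'\|^2\big)\,dt. \tag{19}$$

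If (19) is $o(1/n)$, the total variation distance between the laws of the two samples tends to zero.

We construct finite families of perturbations $v$ whose norms tend to zero uniformly. For each $(p,c)$ outside a subset of $\Theta$ of measure $o(1)$, the family will split into pairs with two properties: (19) is $O(\rho^2/n)$, and the two solution sets are more than $2\delta_nr_n$ apart. For such a pair, the two failure probabilities of $T_n$ add up to at least $1-o(1)$. Averaging over the family and over $\Theta$ then proves the claim.

*Case 1: $\beta\le1/3$.* Put

$$\epsilon:=\rho n^{-1/2},\qquad\alpha:=\rho\epsilon^{1+\beta},\qquad R:=\rho\epsilon^{(1+\beta)/2}.$$

Then $\alpha=o(\epsilon)$, $\epsilon=o(R)$, $R^2=o(\alpha)$, and $R\ge\rho^2r_n$ for large $n$. Let $\chi\in C_c^\infty(0,1)$ equal $1$ on $[1/4,3/4]$. The family consists of $v$ and $\tilde v$, where

$$v_1(t):=\alpha\chi(t)\cos(t/\epsilon),\qquad v_2(t):=\alpha\chi(t)\cos(t/\epsilon+t/R),\qquad\tilde v:=v-(\pi\epsilon\chi,0).$$

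Their norms are $O(\rho)$, and (19) is $O(\rho^2/n)$. On $[1/4,3/4]^2$, the constraint for $v$ is

$$u_1+u_2+\alpha\kappa(u)\ge\ell,\qquad\kappa(u):=\cos(u_1/\epsilon)+\cos(u_2/\epsilon+u_2/R).$$

The constraint for $\tilde v$ is the same, with $\ell+\pi\epsilon$ in place of $\ell$.

Let $u$ solve the problem for $v$, and put

$$z:=u_1+u_2=\ell-\alpha\kappa(u),\qquad z':=\ell-2\alpha+\pi\alpha\epsilon/R.$$

On the line $u_1'+u_2'=z'$, the two phases in $\kappa(u')$ add up to $z'/\epsilon+u_2'/R$. First choose $u_2'$ so that this sum lies in $2\pi\mathbb Z$. Then change $u_2'$ by at most $\pi\epsilon$, staying on the line, so that the first phase lies in $2\pi\mathbb Z$. The resulting point has $\kappa(u')\ge2-\pi\epsilon/R$ and is therefore feasible.

For large $n$, such a point exists with $u_2'-u_2\in[0,7R]$, and another with $u_2'-u_2\in[-7R,0]$. Choose one for which

$$(g_2'(u_2)-g_1'(u_1))(u_2'-u_2)\le0.$$

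Optimality of $u$ and Taylor's formula give

$$0\le g_1'(u_1)(z'-z)+O(R^2+\alpha^2).$$

Hence, $z\le\ell-2\alpha+o(\alpha)$, which means that $\kappa(u)=2-o(1)$. Both phases at $u$ are thus within $o(1)$ of $2\pi\mathbb Z$. Adding them and using $z=\ell+o(\epsilon)$, we obtain

$$u_2/R\equiv-\ell/\epsilon+o(1)\pmod{2\pi},$$

uniformly on $\Theta$. For $\tilde v$, the right-hand side changes by $\pi$. In the original coordinates, the two solution sets are therefore at least $2R>2\delta_nr_n$ apart for large $n$.

*Case 2: $\beta>1/3$.* Put $h:=n^{-1/3}$, and choose $b\in C_c^\infty(-2,2)$ with $b'=1$ on $[-1,1]$. For each vector $\omega$ of signs, let $v_2^\omega:=0$ and

$$v_1^\omega(t):=\rho h^2\sum_{j:\,1/4\le jh\le3/4}\omega_j\,b(t/h-j).$$

These perturbations have $C^2$ norm $O(\rho)$ and change the distribution function by $O(\rho h^2)$. Apply (3) and (6) to $\mu_w$, with $M=\rho^{-1/4}$. Outside a subset of $\Theta$ of measure $o(1)$, the solutions for all $\omega$ lie in one set of diameter $o(h)$. Hence, there is $j=j(p,c)$ such that they all satisfy $|u_1/h-j|\le1$.

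Pair each $\omega$ with the vector obtained by reversing its $j$th sign. Then (19) is $O(\rho^2h^3)=O(\rho^2/n)$. The Lagrange condition for (18) is

$$g_1'(u_1)/g_2'(u_2)-(v_1^\omega)'(u_1)=1.$$

Its left-hand side is uniformly Lipschitzian in $u$. For $|u_1/h-j|\le1$, it changes by $2\rho h$ in absolute value when the sign is reversed. The two solution sets are therefore at least $\rho h/L>2\delta_nr_n$ apart for large $n$. This proves the claim. □

**Remark 3.1.** Both exponents in Theorem 2.1 are exact. Model (17) satisfies condition (i). Take $w=0$ and the family of Case 2. Along the curve $x_2=\ell-x_1-v_1^\omega(x_1)$, the second derivative of the cost with respect to $x_1$ is at least $1$ for large $n$. It follows that the solution is uniformly Lipschitzian in the level, and that the cost gap in (7) is at least a constant times the squared distance in (7).

Since the constraint is active, the alternative in the proof of Theorem 2.2 gives $|\hat p-p|\le d_n$ with probability tending to one. A uniform order $o(n^{-2/3})$ for the cost gap, or $o(n^{-1/3})$ for the distance, would thus give $D_n=o(n^{-1/3})$ in probability on this family. This contradicts Case 2.

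**Remark 3.2.** For $\beta=0$, the measure in Theorem 3.1(b) has a continuous positive density on $X_0$, and no optimal policy uses the full capacity. This is situation (iii) in Section 3 of Ref. 1. Even in that situation, therefore, no method of estimation can guarantee an exponent larger than $1/4$ for the solution at the prescribed level. By Theorem 2.1, the empirical policy nevertheless lies, in probability, within $O(n^{-1/3})$ of the optimal policy for the reliability that it delivers.
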